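\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Linear Scale-Space Memory without Total Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Sepulchre have shown that a family of scalar linear Hankel
operators on $L_2$ is scale-covariant and order-preserving variation
diminishing exactly when it consists of the time dilations of one
relaxation system with square-integrable impulse response. Their proof
rests on two theorems of total positivity. We give an elementary,
self-contained proof of the full equivalence. Its starting point is
that a sampled Hankel matrix has no negative eigenvalue, because the
eigenvector, used as a past input, would be recalled with its signs
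reversed. The proof uses no determinant and no representation theorem
of Bernstein--Widder type.
\end{abstract}

\section{Introduction}

Why should a memory that creates no new features be made of
first-order lags? The hypothesis concerns only the \emph{signs} of
inputs and outputs. The conclusion prescribes the \emph{architecture}
of the system.

That architecture is classical. Nonnegative parallel connections of
first-order lags are the \emph{relaxation systems} of Willems
\cite{Willems}. They can be recognized by a completely monotone impulse
response \cite{Bernstein,Widder}, by a positive semidefinite Hankel
operator \cite{Yafaev,Chaffey}, or by completely monotone free responses
to nonnegative past inputs \cite{Shali}.

Sign changes, on the other hand, are the subject of \emph{total
positivity} \cite{Karlin}, which translates variation diminishing into
the nonnegativity of all minors of a kernel. Grussler and Sepulchre
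\cite{GS} developed this translation for finite-dimensional
discrete-time systems. Wu and Sepulchre \cite{WS} then took
order-preserving variation diminishing and scale-covariance as the
axioms of a \emph{scale-space memory}. Their main theorem
\cite[Theorem~1]{WS} identifies the linear scale-space memories with
relaxation systems, in continuous time and with no restriction on the
dimension. The only proof of it that we know is theirs, which passes
from signs to minors, and from minors to a Laplace integral, by appeal
to \cite{Karlin}.

The objective of this note is to prove that theorem without either
passage. A sampled Hankel matrix is symmetric, so its positivity can be
tested on its eigenvectors, and on an eigenvector the sign axiom has an
immediate meaning. A standard realization formula then produces the
lags.

The {\bf contributions} are the following.
\begin{enumerate}
\item We derive the relaxation property from the axioms by an
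eigenvector test, a matrix square root and a weak limit. The impulse
response is not assumed to be continuous.
\item We prove the converse from the mean value theorem, and also the
uniqueness of the representing measure. Both are stated in \cite{WS},
where the written proof treats the direct implication.
\end{enumerate}
The realization formula and the rule of signs behind the converse are
classical; their origins are given in Section~\ref{sec:compare}. The
nonlinear approximation theorem of \cite{WS} is a separate result and
is not considered here.

\section{Hankel Operators}\label{sec:hankel}

We work in the setting of \cite{WS}, specialized to linear operators.
Signals are real and scalar. Past inputs lie in $L_2(\mathbb R_-)$, and
$\widetilde u(r)=u(-r)$ is the input as a function of its age $r\ge0$.
Future outputs lie in $L_2(\mathbb R_+)\cap C_b(\mathbb R_+)$, normed
by $\|y\|_2+\|y\|_\infty$, where $C_b$ denotes the bounded continuous
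functions. Let $E_-$ extend a past input by zero and let $P_+$ restrict
a signal to $\mathbb R_+=[0,\infty)$.

A \emph{linear Hankel operator} is a bounded linear map $H$ from past
inputs to future outputs such that $H=P_+FE_-$ for some causal
time-invariant map
\[
F:L_2(\mathbb R)\to L_2(\mathbb R)\cap C_b(\mathbb R),
\]
called its \emph{extension}.

Such an operator has an impulse response. By the Riesz theorem, there
is a unique $g\in L_2(\mathbb R_+)$ with
$Hu(0)=\int_0^\infty g(r)u(-r)dr$. By causality, the same integral
equals $Fu(0)$ for every $u\in L_2(\mathbb R)$. Time-invariance then
gives
\begin{align}
Fu(t)&=\int_0^\infty g(r)u(t-r)\,dr,\quad t\in\mathbb R,\label{eq:F}\\
Hu(t)&=\int_0^\infty g(t+r)\widetilde u(r)\,dr,\quad t\ge0.\label{eq:H}
\end{align}
In particular the extension is unique. Since
$\|Fu\|_\infty\le\|g\|_2\|u\|_2$, the graph of
$F:L_2(\mathbb R)\to L_2(\mathbb R)$ is closed, so its operator norm
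$\|F\|$ is finite. The \emph{transfer function} $\widehat F(s)$,
${\rm Re}\,s>0$, is the Laplace transform of $g$.

Conversely, every $g\in L_1(\mathbb R_+)\cap L_2(\mathbb R_+)$ defines
a linear Hankel operator through \eqref{eq:F} and \eqref{eq:H}. This
follows from the bound above, Young's inequality
$\|Fu\|_2\le\|g\|_1\|u\|_2$, and the continuity of translations in $L_2$.

\section{Scale-Space Memory}

\subsection{The Two Axioms}

The first axiom of \cite{WS} says that no unit of time is preferred.
For $c>0$, let $D_c^-$ and $D_c^+$ denote the dilation
$f\mapsto f(\cdot/c)$ of past inputs and of future outputs.

\begin{defn}[Scale-Covariance]
A family $\{H_\tau\}_{\tau>0}$ is \emph{scale-covariant} if
$H_{c\tau}D_c^-=D_c^+H_\tau$ for all $c,\tau>0$.
\end{defn}

The second axiom concerns signs. Call a nonempty alternating string
$(\eta_0,\dots,\eta_n)$ of signs $\pm1$ a \emph{pattern}. A function
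$f$ \emph{displays} this pattern if $\eta_if(t_i)>0$ at some points
$t_0<\dots<t_n$. We write $\mathcal P(f)$ for the set of patterns
displayed by $f$, and treat a vector as a function of its index. The
number of sign changes $S(f)$ is the supremum of the $n$ that occur,
with $S(0)=0$.

If $f\ne0$ and $S(f)<\infty$, then $f$ displays exactly one pattern of
maximal length, its \emph{ordered sign pattern}. Indeed, if it
displayed both, the earlier of the two starting points could be
prefixed to the other pattern. In this case $\mathcal P(f)$ consists of
that pattern and all shorter ones. If $S(f)=\infty$, then $f$ displays
every pattern.

\begin{defn}[Order-preserving Variation Diminishing]
We write $H\in{\rm OVD}$ if every continuous $u\in L_2(\mathbb R_-)$
with $S(\widetilde u)<\infty$ satisfies $S(Hu)\le S(\widetilde u)$,
and, in case of equality, $Hu$ and $\widetilde u$ have the same ordered
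sign pattern.
\end{defn}

As usual, the last condition is void when $Hu=0$. By the description of
$\mathcal P(f)$ above, $H\in{\rm OVD}$ if and only if
\begin{equation}\label{eq:incl}
\mathcal P(Hu)\subset\mathcal P(\widetilde u)
\quad\text{for all continuous }u\in L_2(\mathbb R_-).
\end{equation}
Thus every pattern that is recalled was present in the past. We use the
axiom in this form only.

\begin{defn}[Linear Scale-Space Memory]
A \emph{linear scale-space memory} is a scale-covariant family
$\{H_\tau\}_{\tau>0}$ of linear Hankel operators with
$H_\tau\in{\rm OVD}$ for all $\tau>0$.
\end{defn}

\subsection{From the Axioms to Relaxation Systems}

\begin{thm}[Wu and Sepulchre \cite{WS}]\label{thm:main}
A family $\{H_\tau\}_{\tau>0}$ is a linear scale-space memory if and
only if $H_\tau=P_+F_\tau E_-$ for causal convolution systems $F_\tau$
with impulse responses $g_\tau\in L_2(\mathbb R_+)$ and transfer
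functions
\begin{equation}\label{eq:main}
\widehat F_\tau(s)=\int_{(0,\infty)}\frac{a}{\tau s+a}\,d\mu(a),
\quad\tau>0,
\end{equation}
where $\mu$ is a finite nonnegative Borel measure that does not depend
on $\tau$. The family determines $\mu$ uniquely.
\end{thm}

The proof, given in Section~\ref{sec:proofs}, consists of three short
lemmas and a limit. The first lemma is the only consequence of the sign
axiom that we need.

\begin{lem}[Eigenvector test]\label{lem:eig}
Let $H\in{\rm OVD}$ be a linear Hankel operator with impulse response
$g$. For all $t\ge0$, $h>0$ and integers $n\ge0$, the matrix
\begin{equation}\label{eq:M}
M=\left[\int_0^h g\big(t+(i+j)h+r\big)\,dr\right]_{i,j=0}^n
\end{equation}
is positive semidefinite.
\end{lem}

The matrix $M$ describes a sample-and-hold experiment: it maps the
levels of a staircase input to the samples of the free response.

\begin{example}[Sliding window]
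For $g=\mathbf 1_{[0,2]}$, $t=0$ and $h=n=1$, we have
$M=\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$. With
$\varphi=(1+\sqrt5)/2$, the vector $(1,-\varphi)$ is an eigenvector for
the eigenvalue $-1/\varphi$. The staircase with these levels has the
pattern $(+,-)$, while its response displays $(-,+)$. A sliding window
is therefore not in ${\rm OVD}$.
\end{example}

The second lemma converts matrix inequalities into lags.

\begin{lem}[Symmetric realization]\label{lem:real}
Suppose that the real matrices $A=[m_{i+j}]_{i,j=0}^n$ and
$B=[m_{i+j+1}]_{i,j=0}^n$ satisfy $0\preceq B\preceq A$. Then there are
$w_i\ge0$ and $\lambda_i\in[0,1]$ such that, with $0^0=1$,
\[
m_j=\sum_{i=0}^n w_i\lambda_i^j,\quad 0\le j\le n.
\]
\end{lem}

We apply it to samples of the \emph{relaxation function}
$\psi(t)=\int_t^\infty g(r)dr$, the free response to a constant past
input. Once $g$ is known to be integrable, $\psi$ is continuous and
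bounded. It can therefore be sampled even though $g$ is defined only
almost everywhere, and the weights sum to $\psi(0)$ at every sampling
rate.

The third lemma gives the converse. The Hankel operator of a relaxation
system is a product of two Laplace transforms, and each of them reverses
patterns.

\begin{lem}[Rule of signs]\label{lem:signs}
Let $\nu$ be a nonnegative Borel measure and $f$ a real Borel function
on $(0,\infty)$ such that
\[
\mathcal L_\nu f(t)=\int_{(0,\infty)}e^{-at}f(a)\,d\nu(a)
\]
converges absolutely for all $t>0$. If $\mathcal L_\nu f$ displays
$(\eta_0,\dots,\eta_n)$ on $(0,\infty)$, then $f$ displays
$(\eta_n,\dots,\eta_0)$.
\end{lem}

\subsection{Comparison with Total Positivity}\label{sec:compare}

The proof in \cite{WS} delegates two steps to the classical theory
\cite{Karlin}. The first is that an ${\rm OVD}$ kernel has nonnegative
minors of every order. The second is that a Hankel kernel with this
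property is a Laplace transform, a result of Bernstein--Widder type
\cite{Bernstein,Widder}. Both concern pointwise values of the kernel,
whereas the axioms initially give only $g\in L_2$. A converse along the
same lines needs the total positivity of the exponential kernel, the
composition formula for minors, and the theorem that nonnegative minors
imply variation diminishing.

None of these results is used or reproved here. Beyond basic
integration theory and the diagonalization of symmetric matrices, we use
the Riesz and closed graph theorems in Section~\ref{sec:hankel}, the
injectivity of the Laplace transform, the Weierstrass approximation
theorem, and Helly's selection theorem: a sequence of nonnegative
measures on $[0,1]$ with bounded mass has a weakly convergent
subsequence.

Each step has antecedents. The conclusion of Lemma~\ref{lem:eig} is a
known consequence of total nonnegativity, and its proof is close in
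spirit to the sign non-reversal criteria of
\cite{GaleNikaido,CKK,Choudhury}. That semidefiniteness of a Hankel
operator already forces relaxation is known from \cite{Yafaev,Chaffey}.
Lemma~\ref{lem:real} is a weak form of the solution of the truncated
Hausdorff moment problem \cite{CurtoFialkow}. Its proof is the symmetric
Ho--Kalman construction \cite{HoKalman}, used in \cite{GDS} for
finite-order systems with totally positive Hankel operator. Sampling on
dyadic grids goes back to Feller's derivation of Bernstein's theorem
\cite{Feller}. Lemma~\ref{lem:signs} is Laguerre's extension of
Descartes' rule, proved by his method \cite{Laguerre},
\cite[Part~V]{PolyaSzego} and phrased so that it also tracks the order
of the signs. The simplification lies in going directly from the sign
axiom to the two matrix inequalities that the realization requires.

\section{Conclusion and Future Research}

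For linear Hankel operators, the correspondence between scale-space
memory and relaxation can be proved without total positivity. The sign
axiom excludes negative eigenvalues of the sampled operator, the
resulting matrix inequalities yield first-order lags, and
scale-covariance transports these lags to every scale.

The eigenvector test depends on the symmetry of Hankel matrices and on
the freedom to choose the input. It would be of interest to know what
replaces it for the restricted input classes and the nonlinear memories
of \cite{WS}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:eig}}

Since $M$ is symmetric, it suffices to exclude $Mv=\lambda v$ with
$\lambda<0$ and a real vector $v\ne0$. Given such a pair, take the
staircase input
\[
\widetilde u=\sum_{j=0}^n v_j\mathbf 1_{[jh,(j+1)h)}.
\]
By \eqref{eq:H},
\[
Hu(t+ih)=(Mv)_i=\lambda v_i,\quad 0\le i\le n.
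\]
For $\epsilon>0$, the input
$\widetilde u_\epsilon(r)=|\sin(\pi r/h)|^\epsilon\,\widetilde u(r)$ is
continuous and satisfies
$\mathcal P(\widetilde u_\epsilon)=\mathcal P(v)$. As $\epsilon\to0$,
it tends to $\widetilde u$ in $L_2$, so $Hu_\epsilon\to Hu$ uniformly.
Hence, for small $\epsilon$, the sample $Hu_\epsilon(t+ih)$ has the sign
of $-v_i$ whenever $v_i\ne0$. By \eqref{eq:incl},
\[
\mathcal P(-v)\subset\mathcal P(Hu_\epsilon)\subset\mathcal P(v).
\]
This is impossible, because the ordered sign patterns of $v$ and $-v$
have the same length and are opposite. \hfill$\square$

\begin{rem}
In \cite{WS}, $S$ is introduced for functions with finitely many zeros.
The lemma, and hence the theorem, also holds if the axiom is imposed
only on such inputs. Let $p$ be a polynomial of degree $S(v)$ with a
root at $jh$ for each $j$ at which $v_j$ is opposite in sign to the
preceding nonzero entry. Choose its sign so that $p\widetilde u\ge0$.
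Then $\widetilde u_\epsilon(r)+\epsilon p(r)e^{-r}$ has the sign of
$p(r)$ at every $r\ge0$. It thus has finitely many zeros and the same
patterns as $v$, and can replace $\widetilde u_\epsilon$ above.
\end{rem}

\subsection{Proof of Lemma \ref{lem:real}}

Let $R=A^{1/2}$, let $R^\dagger$ be its pseudoinverse, and set
$X=R^\dagger BR^\dagger$. Then $X$ is symmetric and
\[
0\preceq X\preceq R^\dagger AR^\dagger\preceq I.
\]
From $0\preceq B\preceq A$ we get $\ker R\subset\ker B$, that is,
$BR^\dagger R=B$. Let $e_0,\dots,e_n$ be the standard basis. For $j<n$,
the Hankel structure gives $Be_j=Ae_{j+1}$, and so
\[
XRe_j=R^\dagger Be_j=R^\dagger Ae_{j+1}=Re_{j+1}.
\]
With $b=Re_0$, it follows that $X^jb=Re_j$ and
\[
b^\top X^jb=e_0^\top Ae_j=m_j,\quad 0\le j\le n.
\]
Take for $\lambda_i$ the eigenvalues of $X$, and for $w_i$ the squared
coordinates of $b$ in a corresponding orthonormal eigenbasis.
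\hfill$\square$

\subsection{Proof of Lemma \ref{lem:signs}}

Since $f$ may be replaced by $-f$, it suffices to prove the following
claim: if $(-1)^i\mathcal L_\nu f(t_i)>0$ at points
$t_0>\dots>t_n>0$, then $(-1)^if(a_i)>0$ at some points
$a_0<\dots<a_n$. We use induction on $n$, for all $f$ at once.

As $\mathcal L_\nu f(t_0)>0$, the function $f$ is positive somewhere.
This settles $n=0$. For $n\ge1$, put
\[
\alpha=\inf\{a>0:f(a)>0\},\quad f_1(a)=(\alpha-a)f(a).
\]
The bound $ae^{-at}\le(2/t)e^{-at/2}$ shows that $\mathcal L_\nu f_1$
converges absolutely for $t>0$, and it justifies differentiation under
the integral:
\[
\frac{d}{dt}\big(e^{\alpha t}\mathcal L_\nu f(t)\big)
=e^{\alpha t}\mathcal L_\nu f_1(t).
\]
By the mean value theorem, $(-1)^i\mathcal L_\nu f_1(s_i)>0$ at some
$s_i\in(t_{i+1},t_i)$, for $0\le i<n$. The induction hypothesis, applied
to $f_1$, gives $a_1<\dots<a_n$ with
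\[
(-1)^i(a_i-\alpha)f(a_i)>0,\quad 1\le i\le n.
\]
Since $f\le0$ on $(0,\alpha)$, the inequality for $i=1$ forces
$a_1>\alpha$. Therefore $(-1)^if(a_i)>0$ for $1\le i\le n$. By the
definition of $\alpha$, there is also a point $a_0<a_1$ with
$f(a_0)>0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Reduction to one scale.} A change of variable in \eqref{eq:H}
gives
\[
(H_{c\tau}D_c^-u)(ct)
=\int_0^\infty c\,g_{c\tau}\big(c(t+r)\big)\widetilde u(r)\,dr.
\]
Scale-covariance says that this equals $H_\tau u(t)$. It is thus
equivalent to $c\,g_{c\tau}(c\,\cdot)=g_\tau$ for all $c,\tau>0$, that
is, to
\begin{equation}\label{eq:scale}
g_\tau(t)=\tau^{-1}g(t/\tau)\ \text{ a.e.},\quad g:=g_1.
\end{equation}
Dilations preserve patterns and continuity. Hence, under
\eqref{eq:scale}, every $H_\tau$ is in ${\rm OVD}$ as soon as $H:=H_1$
is. Next, by Fubini's theorem and the injectivity of the Laplace
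transform, \eqref{eq:main} is equivalent to \eqref{eq:scale} together
with
\begin{equation}\label{eq:g}
g(t)=\int_{(0,\infty)}ae^{-at}\,d\mu(a)\ \text{ a.e.}
\end{equation}
It remains to relate \eqref{eq:g} to the single operator $H$.

\emph{Necessity.} Let $H\in{\rm OVD}$, with extension $F$.
Lemma~\ref{lem:eig} with $n=0$ shows that $g$ has nonnegative integral
over every bounded interval, so $g\ge0$ a.e. By \eqref{eq:F}, the
response to $\mathbf 1_{[0,2T]}$ is then at least $\int_0^Tg$ on
$[T,2T]$. Therefore
\[
\sqrt T\int_0^Tg(r)\,dr\le\|F\|\sqrt{2T},\quad T>0,
\]
and $g\in L_1$. Consequently $\psi(t)=\int_t^\infty g(r)dr$ is
continuous on $\mathbb R_+$ and tends to $0$ at infinity.

For an integer $k\ge1$, take $h=2^{-k}$, $n=4^k$ and
\[
\Psi(t)=\big[\psi(t+(i+j)h)\big]_{i,j=0}^n.
\]
The difference $\Psi(t)-\Psi(t+h)$ is the matrix \eqref{eq:M}. By
Lemma~\ref{lem:eig},
\[
\Psi(0)\succeq\Psi(h)\succeq\Psi(2h)\succeq\cdots.
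\]
These matrices tend to $0$, so $\Psi(0)\succeq\Psi(h)\succeq0$. Apply
Lemma~\ref{lem:real} with $m_j=\psi(jh)$, and let $\rho_k$ be the
measure on $[0,1]$ that places the mass $w_i$ at $\lambda_i^{1/h}$. Its
total mass is $\psi(0)$, and
\[
\psi(t)=\int_{[0,1]}x^t\,d\rho_k(x),
\quad t\in2^{-k}\mathbb Z\cap(0,2^k].
\]
By Helly's theorem, a subsequence of $(\rho_k)$ converges weakly to a
finite nonnegative measure $\rho$ on $[0,1]$. Then
$\psi(t)=\int x^td\rho(x)$ for every dyadic $t>0$, and by continuity for
every $t>0$. The point $x=0$ contributes nothing to this integral, and
letting $t\to\infty$ shows that $\rho(\{1\})=0$. Let $\mu$ be the image
of $\rho|_{(0,1)}$ under $a=-\log x$. Then $\mu$ is finite and
\[
\psi(t)=\int_{(0,\infty)}e^{-at}\,d\mu(a),\quad t>0.
\]
Differentiation gives \eqref{eq:g}.

\emph{Sufficiency.} Let $g\in L_2(\mathbb R_+)$ have the form
\eqref{eq:g}, with $\mu$ finite and nonnegative. By Tonelli's theorem,
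$\|g\|_1=\mu((0,\infty))<\infty$. So $g$ and its dilations
\eqref{eq:scale} define linear Hankel operators. Let
$u\in L_2(\mathbb R_-)$ be continuous, let $\ell$ be Lebesgue measure,
and put $d\nu(a)=a\,d\mu(a)$. The transform
$\mathcal L_\ell\widetilde u$ converges absolutely by the
Cauchy--Schwarz inequality, and for $t>0$,
\[
\mathcal L_\nu\mathcal L_\ell|\widetilde u|(t)
=\int_0^\infty g(t+r)|\widetilde u(r)|\,dr<\infty.
\]
By Fubini's theorem, $Hu=\mathcal L_\nu\mathcal L_\ell\widetilde u$ on
$(0,\infty)$, with absolute convergence. Since $Hu$ is continuous, any
pattern that it displays on $[0,\infty)$ is displayed on $(0,\infty)$.
By Lemma~\ref{lem:signs}, $\mathcal L_\ell\widetilde u$ displays the
reversed pattern. By the same lemma, $\widetilde u$ displays the
original one. This is \eqref{eq:incl}.

\emph{Uniqueness.} From \eqref{eq:g},
\[
\int_{(0,\infty)}e^{-aj}\,d\mu(a)=\int_j^\infty g(r)\,dr,
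\quad j=0,1,2,\dots
\]
Thus $g$ determines all moments of the image of $\mu$ under
$x=e^{-a}$. By the Weierstrass theorem, a finite measure on $[0,1]$ is
determined by its moments. Hence $g$ determines $\mu$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Willems}
J.~C. Willems, ``Dissipative dynamical systems, Part II: Linear systems
with quadratic supply rates,'' \emph{Arch. Rational Mech. Anal.},
vol.~45, pp.~352--393, 1972.

\bibitem{Bernstein}
S.~Bernstein, ``Sur les fonctions absolument monotones,''
\emph{Acta Math.}, vol.~52, pp.~1--66, 1929.

\bibitem{Widder}
D.~V. Widder, \emph{The Laplace Transform}. Princeton University Press,
1941.

\bibitem{Yafaev}
D.~R. Yafaev, ``Criteria for Hankel operators to be sign-definite,''
\emph{Analysis \& PDE}, vol.~8, pp.~183--221, 2015.

\bibitem{Chaffey}
T.~Chaffey, H.~J. van Waarde, and R.~Sepulchre, ``Relaxation systems and
cyclic monotonicity,'' in \emph{Proc. IEEE Conf. Decision and Control},
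2023, pp.~1673--1679.

\bibitem{Shali}
B.~M. Shali and R.~Sepulchre, ``Completely monotone memory systems,''
arXiv:2611.12559, 2026.

\bibitem{Karlin}
S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford University Press,
1968.

\bibitem{GS}
C.~Grussler and R.~Sepulchre, ``Variation diminishing linear
time-invariant systems,'' \emph{Automatica}, vol.~136, 109985, 2022.

\bibitem{WS}
D.~Wu and R.~Sepulchre, ``A scale-space theory of memory,''
arXiv:2611.12316, 2026.

\bibitem{GaleNikaido}
D.~Gale and H.~Nikaido, ``The Jacobian matrix and global univalence of
mappings,'' \emph{Math. Ann.}, vol.~159, pp.~81--93, 1965.

\bibitem{CKK}
P.~N. Choudhury, M.~R. Kannan, and A.~Khare, ``Sign non-reversal
property for totally non-negative and totally positive matrices, and
testing total positivity of their interval hull,''
\emph{Bull. London Math. Soc.}, vol.~53, 2021.

\bibitem{Choudhury}
P.~N. Choudhury, ``Characterizing total positivity: single vector tests
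via linear complementarity, sign non-reversal, and variation
diminution,'' arXiv:2103.05624, 2021.

\bibitem{CurtoFialkow}
R.~E. Curto and L.~A. Fialkow, ``Recursiveness, positivity, and
truncated moment problems,'' \emph{Houston J. Math.}, vol.~17,
pp.~603--635, 1991.

\bibitem{HoKalman}
B.~L. Ho and R.~E. Kalman, ``Effective construction of linear
state-variable models from input/output functions,''
\emph{Regelungstechnik}, vol.~14, pp.~545--548, 1966.

\bibitem{GDS}
C.~Grussler, T.~Damm, and R.~Sepulchre, ``Balanced truncation of
$k$-positive systems,'' \emph{IEEE Trans. Automat. Control}, vol.~67,
pp.~526--531, 2022.

\bibitem{Feller}
W.~Feller, ``Completely monotone functions and sequences,''
\emph{Duke Math. J.}, vol.~5, pp.~661--674, 1939.

\bibitem{Laguerre}
E.~Laguerre, ``M\'emoire sur la th\'eorie des \'equations
num\'eriques,'' \emph{J. Math. Pures Appl.}, 3rd ser., vol.~9,
pp.~99--146, 1883.

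\bibitem{PolyaSzego}
G.~P\'olya and G.~Szeg\H{o}, \emph{Problems and Theorems in Analysis
II}. Springer, 1976.

\end{thebibliography}

\end{document}
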